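# Log-concavity resolves multivariate grouped data below the grid width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariate data are often released only as counts on a grid of width $\delta$. Such counts do not identify a log-concave density, and on the line the resulting $L_1$ error can be of order $\delta$. We show that in dimension $d\ge2$ log-concavity resolves the density below the grid width, without any smoothness assumption, and we find the sharp exponent. For every log-concave density and a typical orientation of the grid, all log-concave densities with the same cell probabilities lie within $L_1$ distance $\delta^{d(d+4)/(d+1)^2}$ of it, up to logarithmic factors. The same bound holds on every grid when the level sets are curved, and the exponent cannot be improved on any grid. A bandwidth-free estimator attains this accuracy. In the plane, on a randomly placed grid, its risk is $n^{-1/3}+\delta^{4/3}$ up to logarithmic factors, and this rate is minimax.

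## 1. Introduction

Confidentiality rules and the limits of recording devices often replace a sample by a table of counts. With several variables, the table gives the number of observations in each cell of a grid. A basic question is how much of the underlying density such a table can reveal.

Parametric models for grouped data are commonly fitted by the EM algorithm (McLachlan and Jones, 1988). Nonparametric methods usually smooth the counts with a kernel and need a bandwidth (Blower and Kelsall, 2002). Log-concavity offers an alternative without tuning. Its theory for ungrouped multivariate data is well developed (Cule et al., 2010; Kim and Samworth, 2016), and Dümbgen et al. (2014) treat censored and binned data on the line.

Danisman, Jankowski and de Souza (2026) propose a log-concave estimator for univariate grouped data. They point out that the model is not identifiable, and they establish consistency as the grid width $\delta$ tends to zero. They leave open the size of the error as a function of $\delta$, and the multivariate problem. They also observe that their estimator need not be *compatible*, that is, need not reproduce the cell probabilities.

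We determine the size of the identification error in every dimension $d\geq2$. On the line, the shape of a density inside the last cell of its support is invisible, which costs an error of order $\delta$. In higher dimensions, neighbouring cells cut an oblique edge at different offsets, and concavity links what they see. The error falls to $\delta^\gamma$, up to logarithmic factors, where
$$\gamma=\frac{d(d+4)}{(d+1)^2}=\frac43,\ \frac{21}{16},\ \frac{32}{25},\ \dots\qquad(d=2,3,4,\dots).$$
Every compatible log-concave estimator obtains this gain automatically.

The closest earlier results concern sets. Cohen et al. (2022, 2024) recover the indicator of a smooth set from its cell averages to order $\delta^2$ or better, and note that linear methods cannot beat order $\delta$. There the profile across the edge is known to be a unit step. For a log-concave density the profile is unknown at every scale and must be deconvolved from the cells. Bárány and Matoušek (2005) show that the points of a randomly placed lattice approximate a smooth convex body to order $\delta^{2d/(d+1)}$. We borrow their device of averaging over the position of the lattice, although the two exponents agree only for $d=2$. Bonito et al. (2026) study the recovery of convex functions from point values.

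Three further ideas have precedents. Tilting an edge to see below the pixel size is familiar in optics (Reichenbach et al., 1991). Probing a convex body from outside with a box appears in Goldenshluger and Zeevi (2006). Our localization uses Macbeath regions, as in Bárány and Larman (1988). To our knowledge, neither the exponent $\gamma$ nor any bound of smaller order than $\delta$ was known for the full log-concave class.

Section 2 sets up the model and states the identification theorem. Section 3 gives the estimator and its risk, Section 4 the minimax rates, and Section 5 the remaining questions. Proofs are in the Supplementary Material.

## 2. Assumptions and preliminary results

Let $X_1,\dots,X_n$ be IID with a log-concave density $f$ on $\mathbb R^d$, $d\ge2$. A *grid* has vertex set
$$\Lambda=O(s+\delta\mathbb Z^d),$$
where $O$ is an orthogonal matrix and $s\in\mathbb R^d$. We observe only the number of $X_i$ in each cell. A *box* is a union of cells that is a product of intervals in the grid coordinates. Boxes may be unbounded.

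Fix $\kappa\ge10d$. Let $\mathcal F$ be the class of log-concave densities whose covariance matrix has eigenvalues in $[1/\kappa,\kappa]$, so that $\delta$ is a standardized grid width. Let $\mathcal F_{\rm curv}\subset\mathcal F$ consist of the densities whose level sets $\{f\ge t\}$, $0<t\le\max f/e$, have $C^2$ boundaries with principal curvatures in $[1/\kappa,\kappa]$. Positive constants $c,C$ depend only on $d$ and $\kappa$. Throughout, $\delta$ is smaller than such a constant and $L=\log(1/\delta)$.

### 2.1 Model identifiability for grouped data

For probability measures $P,Q$, or their densities, put
$$\Delta_\Lambda(P,Q)=\sup_{A\text{ a box}}\big|\sqrt{P(A)}-\sqrt{Q(A)}\big|.$$
Two densities are compatible exactly when $\Delta_\Lambda=0$. Define
$$\omega_\Lambda(f,\varepsilon)=\sup\{\|f-g\|_1:\ g\text{ a log-concave density},\ \Delta_\Lambda(f,g)\le\varepsilon\}.$$
Thus $\omega_\Lambda(f,0)$ is the ambiguity that remains with infinitely many observations. The competitor $g$ is subject to no condition other than log-concavity.

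**Lemma 1.** *For every grid there is $f\in\mathcal F$ with $\omega_\Lambda(f,0)\ge\delta/4$.*

An example proves this. Use grid coordinates with a vertex at the origin. The univariate densities $\mathbf 1_{[\delta/2,\,1+\delta/2]}(x)$ and $\min(x/\delta,1)\mathbf 1_{[0,\,1+\delta/2]}(x)$ are log-concave and compatible, and their $L_1$ distance is $\delta/4$. Multiply both by the uniform density on $[0,1]^{d-1}$.

### 2.2 Density recovery

The example has a flat edge aligned with the grid. Our main result shows that the error is polynomially smaller once such alignment is excluded, either by turning the grid or by curvature. Put
$$\beta=\tfrac12\gamma(d+4)-2,$$
so that $\beta=2$ when $d=2$. Write $\mathbb E_O$ for expectation over a Haar-distributed $O$.

**Theorem 2.**

*(a) For every $f\in\mathcal F$,*
$$\mathbb E_O\sup_s\ \omega_\Lambda(f,\delta^\beta)\le C\delta^\gamma L^{2d+2}.$$

*(b) For every $f\in\mathcal F_{\rm curv}$ and every grid, $\omega_\Lambda(f,\delta^\beta)\le C\delta^\gamma L^{2d+2}$.*

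*(c) For each $\delta$ there is a spherically symmetric $f\in\mathcal F_{\rm curv}$ such that, for every grid of width $\delta$, some $g\in\mathcal F_{\rm curv}$ is compatible with $f$ and satisfies $\|f-g\|_1\ge c\delta^\gamma$.*

Part (c) shows that the exponent is sharp in both (a) and (b). Part (a), Markov's inequality and the Borel–Cantelli lemma give the following.

**Corollary 3.** *Let $f$ be any log-concave density on $\mathbb R^d$, $d\geq2$. For almost every $O$, we have $\sup_s\omega_\Lambda(f,0)\le\delta^\gamma L^{2d+4}$ for all sufficiently small $\delta$ of the form $2^{-j}$.*

**Remark.** Here is a heuristic for the exponent. Suppose $f$ falls off across a curved layer of thickness $w$. Concavity permits a ripple across the layer with wavelength $H$ and amplitude $(H/w)^2$. The data are values of the distribution function, which integrates the ripple $d$ times and damps it to relative size $(H/w)^{d+2}$. At the grid vertices this ripple coincides with one running along the layer, of wavelength $S$, where $HS^{d-1}\approx\delta^d$. Curvature permits the second ripple an amplitude $S^2/w$. The two can cancel when their amplitudes agree, and the worst case is $S=w$. The resulting $L_1$ error is $H^2/w=\delta^\gamma$.

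## 3. Main method

Let $P_n$ be the empirical distribution of $X_1,\dots,X_n$. The estimator has two steps.

1. For every box $A$, compute $P_n(A)$ by adding cell counts.
2. Let $\widehat f_n$ be any log-concave density that minimizes $\Delta_\Lambda(\,\cdot\,,P_n)$ to within $1/n$.

The procedure uses no bandwidth and does not require knowledge of $\kappa$.

### 3.1 Consistency and compatibility

**Theorem 4.** *Let $\rho=\delta+(\log n/n)^{1/(2\beta)}\le c$. Then*
$$\mathbb E\|\widehat f_n-f\|_1\le C\rho^\gamma\log^{2d+2}(1/\rho).$$
*For $f\in\mathcal F$ the expectation includes a Haar-distributed $O$. For $f\in\mathcal F_{\rm curv}$ the bound holds on every fixed grid.*

The gain comes from compatibility. Since $\Delta_\Lambda$ is at most the Hellinger distance between the vectors of cell probabilities, Theorem 2 applies to any log-concave estimator that fits those probabilities accurately. In contrast, the population histogram of the uniform density on a ball has error of order $\delta$ on every grid.

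## 4. Results

Call a grid *uniformly random* if $O$ is Haar distributed and $s$ is independent and uniform on $[0,\delta]^d$. In the next theorem, estimators may depend on the grid and on the counts.

**Theorem 5.**

*(a) Let $d=2$ and let the grid be uniformly random. For all $n\geq2$,*
$$c\,(n^{-1/3}+\delta^{4/3})\le\inf_{\widetilde f}\sup_{f\in\mathcal F}\mathbb E\|\widetilde f-f\|_1\le C\,(n^{-1/3}+\delta^{4/3})\log^7n.$$

*(b) Let $d\ge2$ and $n/\log n\ge\delta^{-2\beta}$. On every fixed grid,*
$$c\,\delta^\gamma\le\inf_{\widetilde f}\sup_{f\in\mathcal F_{\rm curv}}\mathbb E\|\widetilde f-f\|_1\le C\delta^\gamma L^{2d+2}.$$

*The estimator $\widehat f_n$ attains both upper bounds.*

The lower bound $n^{-1/3}$ holds even for ungrouped planar data. A randomly placed grid retains this rate, up to logarithms, with about $n^{1/2}$ cells per unit area. By Lemma 1, a fixed grid needs at least order $n^{2/3}$ cells per unit area to do so over $\mathcal F$.

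## 5. Discussion and conclusion

Grouping leaves a log-concave density unidentified in every dimension. From dimension two onward, however, the ambiguity is typically of smaller order than the grid width, and Theorem 2 gives its sharp exponent.

Several questions remain. We have not tried to optimize the logarithmic factors. For $d\ge3$ we do not determine the minimax risk at moderate sample sizes. For $d\geq3$ we also do not determine the minimax risk over $\mathcal F$ on a random grid, because the competitor in Theorem 2(c) depends on the grid. Finally, Step 2 is a nonconvex problem, and we make no claim that it can be solved efficiently.

# Supplementary Material

## A. Notation and standard facts

Put $\tau=\delta^\gamma$ and $\varepsilon=\delta^\beta=\tau^{2+d/2}\delta^{-2}$. Note that $1<\gamma\le4/3$ and $\gamma(d+4)\ge8$. For a unit vector $\nu$, let $y_\perp$ be the component of $y$ orthogonal to $\nu$, and let
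$$E(\nu,a,b)=\{y:(y\cdot\nu)^2/a^2+|y_\perp|^2/b^2\le1\}.$$
For an ellipsoid $E$, "$E$-coordinates" are linear coordinates in which $E$ is the unit ball. The spectrum of a function is the support of its Fourier transform. For a measure, $\|\cdot\|$ denotes total variation.

**(F1)** Let $\varphi$ be concave on the unit ball $B$, with values in $[-\infty,\infty)$. Suppose every ball of radius $1/10$ in $B$ contains a point where $\varphi\ge-a$ and a point where $\varphi\le a$. Then $\varphi$ is bounded and Lipschitz on $B/2$, with constant $Ca$.

Indeed, taking convex hulls gives $\varphi\ge-a$ on $0.8B$. For $y\in0.7B$ we then have $\varphi\ge(\varphi(y)-a)/2$ on the ball $(y+0.8B)/2$, so $\varphi(y)\le3a$. A bounded concave function is Lipschitz on a smaller ball.

**(F2)** Let $\mathcal D(E)$ consist of the differences of two continuous functions supported in $E$ whose Hessians, in $E$-coordinates, are bounded above by $C$. In these coordinates every $U\in\mathcal D(E)$ has $\|\nabla^2U\|\le C$. Let $\psi_0$ be a fixed radial Schwartz function with integral one and spectrum in $B$. Let $\psi_E$ be the function of integral one obtained by rescaling $\psi_0$ to the ellipsoid $E$. Then, for $0<\sigma\le1$,
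$$\int\sup_{y+\sigma E}|U-\psi_{\sigma E}*U|\,dy\le C\sigma^2|E|.$$

To see this, work in $E$-coordinates. On $B(y,2r)$, a concave $\varphi$ is uniformly within $Cr^{2-d}|\nabla^2\varphi|(B(y,4r))$ of an affine function. This follows from Poincaré's inequality, since the $L_1$ mean of a concave function controls its supremum norm on a smaller ball. Hence, for the second difference $U(\cdot+v)+U(\cdot-v)-2U$, the integral of the local supremum is at most $C\max(\sigma,|v|)^2$. For $|v|>1$ this is trivial. Now integrate against $|\psi_{\sigma E}(v)|$.

**(F3)** If the spectrum of $\Psi\in L_1$ lies in $\{|\xi\cdot v|\le\lambda\}$, then $\|\partial_v\Psi\|_1\le\lambda\|\Psi\|_1$ (Bernstein's inequality). If it lies in $\{|\xi\cdot v|\ge\lambda\}$, then $\|\Psi\|_1\le C\lambda^{-1}\|\partial_v\Psi\|_1$ (Bohr's inequality).

**(F4)** If a convex body contains a unit ball and $0\le r\le1$, then the boundary points touched by a ball of radius $r$ lying in the body make up at least a fraction $(1-r)^{d-1}$ of its surface area (Schütt and Werner, 1990).

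**(F5)** If $f\in\mathcal F$ has mean zero, then $f(x)\le Ce^{-c|x|}$, and $f\ge c$ on $B(0,c)$ (Lovász and Vempala, 2007; Kim and Samworth, 2016).

## B. Proof of Theorem 2(a) and (b) from a local estimate

Assume $f$ has mean zero, and take $\phi=\log f$ upper semicontinuous. Let $g$ be log-concave with $\Delta_\Lambda(f,g)\le\varepsilon$. Consider the nonempty sets $A_j=\{-j\le\phi<-j+1\}$, for integers $j\le2L$. By (F5) there are $O(L)$ of them, and $f$ has mass at most $C\delta^2L^d$ outside their union. Since $\|f-g\|_1=2\int(f-g)_+$, it suffices to bound $\int_{A_j}(f-g)_+$.

Fix $j$ and put $K=\{\phi\ge-j-2\}$. This convex body lies in $B(0,CL)$. It contains $\{\phi\ge\max\phi-2\}$, and hence a ball of radius $c$. For $x$ in the interior of $K$, define:

- the Macbeath region $M(x)=(K-x)\cap(x-K)$;
- the distance $w=w(x)$ to $\partial K$, and the direction $\nu=\nu(x)$ of a nearest boundary point;
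- the largest radius $b=b(x)\ge w$ of a $(d-1)$-dimensional disc centred at $0$ in $M(x)$;
- the ellipsoid $E_x=E(\nu,w,b)$.

The set $M(x)$ contains $B(0,w)$ and lies in the slab $|y\cdot\nu|\le w$. So the angle between $\nu$ and the normal of the disc has sine at most $w/b$. Every $y\perp\nu$ with $|y|\le b$ is therefore a point of the disc plus a vector of length at most $w$. It follows that $E_x\subset3M(x)$.

Let $A_j^+=\{x\in\operatorname{int}K:-j-1\le\phi(x)\le-j+2\}$. For $x\in A_j^+$, concavity gives
$$|\phi(x+y)-\phi(x)|\le4\quad(y\in E_x/3),\qquad \phi(x+y)\le\phi(x)-\frac{y\cdot\nu}{w}\quad(y\cdot\nu>w).\tag{1}$$
The second bound holds because $\phi<\phi(x)-1$ beyond the supporting hyperplane $y\cdot\nu=w$.

For a small constant $c_*$, put
$$e(x)=\frac1{|E_x|}\int_{x+c_*E_x}(f-g)_+ .$$
If $x\in y+M(y)/2$, convexity gives $M(y)/2\subset M(x)\subset3M(y)/2$. Consequently, if $y\in A_j\cap\operatorname{int}K$ and $x\in y+(c_*/7)E_y$, then $x\in A_j^+$, $|E_x|\asymp|E_y|$ and $y\in x+c_*E_x$. Fubini's theorem yields
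$$\int_{A_j}(f-g)_+\le C\int_{A_j^+}e(x)\,dx.\tag{2}$$

**Proposition B.** *For $\tau\le w\le CL$ there is a function $\Phi_w$ on the unit sphere, depending only on $d,\kappa,\delta,w$, whose mean is at most $C\tau L^d$, such that every $x\in A_j^+$ with $w(x)=w$ satisfies*
$$e(x)\le\Phi_w(O^{\mathsf T}\nu)\,(w^{-1}+b^{-2}).$$

We prove this in Section C and first deduce the theorem. The convex sets $K^a=\{w\ge a\}$ have surface area at most $CL^{d-1}$. Since $e\le C$, the region $w<\tau$ contributes at most $C\tau L^{d-1}$ to (2).

Let $\tau\le a\le c$. If $x\in\partial K^a$ is touched by a ball of radius $r$ inside $K^a$, the concentric ball of radius $r+a$ lies in $K$, and so $b(x)^2\ge2ra$. By (F4), the part of $\partial K^a$ where $b^2\le v$ has area at most $CL^{d-1}v/a$. Since $b\ge a$, this gives $\int_{\partial K^a}b^{-2}\le CL^d/a$. The coarea formula now shows that
$$\int_{K^\tau}(w^{-1}+b^{-2})\,dx\le CL^{d+1}.$$
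The function $\Phi_w$ does not depend on $g$ or $s$, and $O^{\mathsf T}\nu(x)$ is uniform on the sphere. Taking expectations in (2) and summing over $j$ proves (a).

For (b), let $a\le c$. Then $\partial K^a$ has principal curvatures in $[1/\kappa,2\kappa]$. Hence $b^2\ge ca$ on $\partial K^a$, and the Gauss map sends its surface measure to a measure bounded by $C$ times the uniform one. So $\int_{\partial K^a}\Phi_a(O^{\mathsf T}\nu)(a^{-1}+b^{-2})\le C\tau L^d/a$ for every $O$. For $a>c$, the function $\Phi_a$ constructed below is constant. Integrating over $a$ and summing over $j$ proves (b). ∎

## C. Proof of Proposition B

Use grid coordinates. Translate so that $x=0$, and reflect the axes so that all $\nu_i\ge0$. Write $E=E_x$, $f_0=f(0)\le C$ and $u=f-g$. If $b<\sqrt\tau$, then $e(0)\le C\tau/b^2$. We therefore assume $b\ge\sqrt\tau$, and we will take $\Phi_w\geq C\tau$.

### C.1 The case $w>\delta^2/\tau$

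Merge the cells into cubes of side $H\asymp\sqrt{\tau w}$, which is possible because $\sqrt{\tau w}\ge\delta$. In $E$-coordinates the cubes have diameter at most $C\tau/\delta=o(1)$. Put $\eta=\varepsilon(f_0H^d)^{-1/2}$. If $\eta>c$, then $e(0)\le Cf_0\eta$.

Otherwise, on the cubes in $E/3$, the averages of $g/f_0$ are within $C\eta$ of those of $f/f_0$. By (1) and (F1), $\log(g/f_0)$ is bounded and Lipschitz on $E/6$ in $E$-coordinates. So the Euclidean Hessian of $u$ has total variation at most $C|E|/w^2$ on $E/7$. An affine function is determined by its averages over a block of $3^d$ cubes. Poincaré's inequality on each block therefore gives
$$e(0)\le C(H^2/w^2+f_0\eta)\le \frac{C\tau}{w}\big(1+\tau^{1+d/4}\delta^{-2}w^{1-d/4}\big).$$
The last bracket is at most $CL$. For $d\le4$, use $\tau^{1+d/4}\le\delta^2$ and $w\le CL$. For $d>4$, use $w>\delta^2/\tau$. Thus $\Phi_w=C\tau L$ works.

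### C.2 The case $\tau\le w\le\delta^2/\tau$

**Step 1: scales.** Put
$$H_0=\sqrt{\tau w},\qquad S_0=(\delta^d/H_0)^{1/(d-1)},\qquad T_0=\sqrt\tau.$$
Then
$$H_0\le\delta\le S_0,\qquad S_0/T_0\le H_0/w\le1.\tag{3}$$
The inequality $S_0/T_0\le H_0/w$ says that $S_0\sqrt w\le\tau$. Its left side is nondecreasing in $w$, and at $w=\delta^2/\tau$ it reduces to $\gamma\le4/3$.

Let $\Lambda^*=(2\pi/\delta)\mathbb Z^d$ and $A=10d$. Let $t=t(\nu)\in\{1,2,4,\dots\}$ be the least value such that, with $(H,S,T)=t\,(H_0,S_0,T_0)$,
$$\text{no nonzero }k\in\Lambda^*\text{ has }|k\cdot\nu|\le A/H\text{ and }|k_\perp|\le A/S.\tag{4}$$
Always $H\le C\delta$. For uniform $\nu$ and fixed $t$, a vector $k$ satisfies $|k_\perp|\le A/S$ with probability at most $C(S|k|)^{1-d}$. Summing over $0<|k|\le2A/H$ shows that (4) fails with probability at most $C\delta^d/(HS^{d-1})=Ct^{-d}$. Hence
$$\mathbb E\,t(\nu)^2\le CL.\tag{5}$$

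Put $h=H/w$, $\sigma=S/b$ and $R=E(\nu,H,S)$. By (3), $\sigma\le h$ and $\sigma E\subset R\subset hE$. If $h$ exceeds a small constant $c_0$, then $e(0)\le Ch^2=Ct^2\tau/w$. So assume $h\le c_0$.

Let $\theta\ge0$ be a fixed Schwartz function in $R$-coordinates, at least one on the unit ball and with spectrum in the unit ball. Poisson summation and (4) give $\delta^d\sum_{z\in\Lambda}\theta(z-y)=\int\theta$ for every $y$. It follows that
$$\text{each translate of }R\text{ has at most }C|R|/\delta^d\text{ vertices, and each translate of }CR\text{ has at least one.}\tag{6}$$
The second claim holds because, by the first, the vertices outside $y+CR$ contribute less than half of the sum.

**Step 2: outward orthants.** Let
$$I=\{i:\nu_i\ge H_0/(\sqrt d\,S_0)\},\qquad w_i=w/\nu_i\quad(i\in I).$$
The set $I$ contains an index $i_0$ with $\nu_{i_0}\ge d^{-1/2}$. Let $e_i$ be the coordinate vectors. By (3), $w_i\le\sqrt d\,T_0$ and hence $w_ie_i\in CE$ for $i\in I$. Also $\delta e_i\in2hE$ for $i\notin I$. Define
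$$\mathcal O=[0,\infty)^I\times[0,\delta]^{I^c},\qquad v=\delta^{d-|I|}\prod_{i\in I}w_i,\qquad F(y)=\frac1{f_0v}\int_{y+\mathcal O}f,$$
and define $G$ in the same way from $g$. For $J\subset I$, let $D_J=\prod_{i\in J}(-w_i\partial_i)$. The functions $D_JF$ and $D_JG$ are normalized integrals over a face of $y+\mathcal O$. By Prékopa's theorem they are log-concave.

We have $D_JF\asymp1$ on $E/4$. The lower bound follows from the first part of (1). For the upper bound, take $y\in E/4$ and $y'\in\mathcal O$, and put $r=\sum_{i\in I}y_i'/w_i$. If $r\le3$, then $y+y'\in CE$, where $f\le Cf_0$ by concavity and (1). If $r>3$, then $f(y+y')\le f_0e^{1-r}$ by (1).

For a vertex $z$, the set $z+\mathcal O$ is a box. Therefore
$$|\sqrt{F(z)}-\sqrt{G(z)}|\le\eta:=\varepsilon(f_0v)^{-1/2}\qquad(z\in\Lambda).$$
Since $h\ge\sqrt{\tau/w}$, $v\ge w^{|I|}\delta^{d-|I|}$ and $\tau\le\delta$,
$$f_0\eta h^{-|I|}\le C\varepsilon\tau^{-d/2}=C\tau^2/\delta^2\le C\tau/w.\tag{7}$$
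If $\eta>c_0$, then (7) already gives $e(0)\le C\tau/w$. So assume $\eta\le c_0$.

**Step 3: regularity of the competitor.** In this step, distances are measured in $E$-coordinates. Each use of (F1) shrinks the ellipsoid by a fixed factor.

By (6) the vertices are $Ch$-dense, and $|F-G|\le C\eta$ at the vertices in $E/4$. By (F1), $\log F$ and $\log G$ are bounded and Lipschitz, and hence $|F-G|\le C(h+\eta)$.

Fix a small constant $\lambda$. By inclusion–exclusion, the averages of $f/f_0$ and $g/f_0$ over
$$y+\prod_{i\in I}[0,\lambda w_i]\times[0,\delta]^{I^c}$$
differ by at most $C\lambda^{-d}(h+\eta)$. If $c_0$ is small enough, the averages of $g/f_0$ are therefore of order one. By (F1), $\log(g/f_0)$ is bounded and Lipschitz. This gives $D_JG\ge c$. The average of $D_JG$ over $y+\prod_{i\in J}[0,\lambda w_i]$ is at most $\lambda^{-d}G(y)$. So (F1) applies to $\log D_JG$ as well.

Thus, on some $c_1E$, all of $f/f_0$, $g/f_0$, $D_JF$ and $D_JG$ are bounded and Lipschitz, with Hessians bounded above. The product of such a function with a smooth function supported inside $c_1E$ belongs to $\mathcal D(E)$, as one sees by writing the smooth factor as a difference of nonnegative ones.

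Choose a fixed smooth cutoff $\chi$ supported inside $c_1E$ and equal to one on $c_1E/2$. Put
$$V=\chi\,(F-G),\qquad D=\prod_{i\in I}(1-w_i\partial_i),\qquad U=DV.$$
By Leibniz's rule, $U$ and $D_IV$ belong to $\mathcal D(E)$. The inverse $D^{-1}$ is convolution with a product of exponential distributions:
$$(1-w_i\partial_i)^{-1}\Psi(y)=\int_0^\infty\Psi(y+rw_ie_i)e^{-r}\,dr.$$
Since $-w_i\partial_i(1-w_i\partial_i)^{-1}=1-(1-w_i\partial_i)^{-1}$, we have $\|D_IV\|_1\le2^d\|U\|_1$.

On $c_1E/2$, $D_IV(y)$ is the average of $u/f_0$ over $y+\{0\}^I\times[0,\delta]^{I^c}$. This set has diameter at most $Ch$. The average therefore differs from the value at its centre by at most $Ch^2|E|$ in $L_1$. With $c_*\le c_1/4$, we obtain
$$e(0)\le Cf_0\big(h^2+\|U\|_1/|E|\big).\tag{8}$$

**Step 4: Poisson summation.** Let $\psi=\psi_{E(\nu,H,T)}$, whose spectrum lies in $\{|\xi\cdot\nu|\le1/H,\ |\xi_\perp|\le1/T\}$. The Hessian bound in (F2) gives
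$$\|U-\psi*U\|_1\le C|E|(h^2+T^2/b^2).\tag{9}$$
By Bernstein's inequality, $D$ has $L_1$ norm at most $Ch^{-|I|}$ on functions with this spectrum.

Put $V_1=\psi_{\sigma E}*V$ and $U_2=U-\psi_{\sigma E}*U$, so that $V=V_1+D^{-1}U_2$. Write $[z]$ for the unit mass at $z$, and let $\mu[\Psi]=\delta^d\sum_{z\in\Lambda}\Psi(z)[z]$. Poisson summation gives $\mu[V_1]=\sum_{k\in\Lambda^*}c_ke^{\mathrm ik\cdot y}V_1$, with $|c_k|=1$ and $c_k=1$ at $k=0$. Hence
$$\psi*U=\psi*U_2+D\psi*\mu[V]-\sum_{k\ne0}c_k\,D\psi*(e^{\mathrm ik\cdot y}V_1)-D\psi*\mu[D^{-1}U_2].\tag{10}$$

By (F2), the first term has $L_1$ norm at most $C\sigma^2|E|\le Ch^2|E|$. By (6), the second has norm at most $Ch^{-|I|}\eta|E|$, which (7) controls.

In the sum, only vectors with $|k_\perp|\le2/S$ contribute. By (4), their values $k\cdot\nu$ are separated by more than $A/H$ from zero and from each other. For such $k$, the function $(e^{-\mathrm ik\cdot y}\psi)*V_1$ has spectrum in $\{|\xi\cdot\nu|\ge|k\cdot\nu|/2,\ |\xi_\perp|\le1/S\}$. For $i\in I$ we have $\nu_i|k\cdot\nu|\ge10/S$, so $|\xi_i|\ge\nu_i|k\cdot\nu|/4$ on this set. Apply Bohr's inequality once in each direction $e_i$, $i\in I$, and twice in the direction $\nu$. Since $D_IV\in\mathcal D(E)$,
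$$\|\psi*(e^{\mathrm ik\cdot y}V_1)\|_1\le C(w|k\cdot\nu|)^{-|I|-2}\,\|(w\partial_\nu)^2D_IV\|\le C|E|\,(w|k\cdot\nu|)^{-|I|-2}.$$
The sum in (10) therefore has norm at most $Ch^{-|I|}h^{|I|+2}|E|=Ch^2|E|$.

**Step 5: the last term of (10).** Let $\langle x\rangle$ be the distance from $x$ to $\mathbb Z$. Put
$$m(x)=\min\{\delta^{-1},|x|/\langle x\rangle\}\ge1,\qquad N_t(\nu)=\frac w\delta\int_0^{\delta/H}\prod_{i=1}^dm(r\nu_i)\,dr,$$
with $m(0)=1$. We prove two bounds:
$$\|D\psi*\mu[D^{-1}U_2]\|_1\le C\sigma^2|E|\times\begin{cases}h^{-d}&\text{always},\\ N_t(\nu)&\text{if }w\ge\delta.\end{cases}\tag{11}$$
Let $p$ be the uniform density on $\sigma E$. By (F2), $|U_2|\le p*U^\#$, where $U^\#(y)=\sup_{y+\sigma E}|U_2|$ satisfies $\|U^\#\|_1\le C\sigma^2|E|$.

*First bound.* Since $H\le w_{i_0}$, the exponential distribution in direction $e_{i_0}$ is dominated by a mixture, of total weight at most $C$, of uniform distributions on segments of length $H$ in that direction. The convolution of $p$ with one such distribution is supported in a translate of $CR$. It is bounded by $C\sigma w/(H|\sigma E|)\le C/|R|$. By (6), every translate of $D^{-1}p$ therefore has $\|\mu[\,\cdot\,]\|\le C$. So $\|\mu[D^{-1}U_2]\|\le C\|U^\#\|_1$. Together with $\|D\psi\|_1\le Ch^{-d}$, this proves the first bound.

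*Second bound.* Let $\Gamma$ be the convolution of the measures
$$\Gamma_i=\frac\delta{w_i}\sum_{q\ge0}e^{-q\delta/w_i}[-q\delta e_i],\qquad i\in I.$$
Each has mass at most $2$, because $w_i\ge\delta$. By the formula for $D^{-1}$, the measure $\mu[D^{-1}U_2]$ is a superposition of translates of $\Gamma$ with total weight at most
$$\delta^{d-|I|}\sum_{z_{I^c}}\int|U_2(y_I,z_{I^c})|\,dy_I,$$
where $z_{I^c}$ runs over the grid values of the coordinates outside $I$. The marginal of $p$ on those coordinates is supported in a ball of radius $S\ge\delta$. It is bounded by $CS^{-|I^c|}$, because $i_0\in I$. So the total weight is at most $C\|U^\#\|_1$, and it remains to show that $\|D\psi*\Gamma\|_1\le CN_t$.

Use a smooth partition of unity in the variable $w\,\xi\cdot\nu$ to write $\psi=\sum_{|\ell|\le w/H+1}\psi^\ell$. Here $\|\psi^\ell\|_1\le C$, and $|w\,\xi\cdot\nu-\ell|\le1$ on the spectrum of $\psi^\ell$. On that spectrum, $\xi_i=\ell/w_i+O(1/w_i)$ for $i\in I$. For any $\Psi$ with such a spectrum, Bernstein's inequality gives
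$$\|(1-w_i\partial_i)\Psi\|_1\le C(1+|\ell|)\|\Psi\|_1,\qquad \|\Psi(\cdot+\delta e_i)-e^{\mathrm i\ell\delta/w_i}\Psi\|_1\le C\frac\delta{w_i}\|\Psi\|_1.$$
Apply the second inequality to $\Psi'=\Gamma_i*\Psi$, which satisfies $\Psi'-e^{-\delta/w_i}\Psi'(\cdot+\delta e_i)=(\delta/w_i)\Psi$. Together with $\|\Gamma_i\|\le2$, this yields
$$\|\Gamma_i*\Psi\|_1\le\frac{C\|\Psi\|_1}{1+(w_i/\delta)\langle\ell\delta/(2\pi w_i)\rangle}.$$
Hence
$$\|D\psi*\Gamma\|_1\le C\sum_\ell\prod_{i\in I}\frac{1+|\ell|}{1+(w_i/\delta)\langle\ell\delta/(2\pi w_i)\rangle}.$$
Each factor changes by a bounded ratio when $\ell$ moves by at most one, so the sum is bounded by a constant times the corresponding integral. With $r=|\ell|\delta/(2\pi w)$, the $i$th factor is at most $Cm(r\nu_i)$, and $r\le\delta/H$. This proves (11).

**Step 6: averaging over $\nu$.** For $X\ge1/2$ we have $\int_{-X}^Xm\le CX^2L$. Polar coordinates and a decomposition into dyadic annuli give, for each fixed $t$ with $tH_0\le C\delta$,
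$$\mathbb E\,N_t\le\frac{Cw}\delta\int_{|x|\le\delta/(tH_0)}|x|^{1-d}\prod_im(x_i)\,dx\le CL^d\,\frac w\delta\Big(\frac\delta{tH_0}\Big)^{d+1}.\tag{12}$$

Let
$$W=\delta^{d(d+2)/(d+1)^2}\ge\delta.$$
Define $Y=h^{-d}S^2$ if $w\le W$, and $Y=N_tS^2$ if $w>W$, in both cases with $t=t(\nu)$. Combining (7)–(11) gives
$$e(0)\le C(t^2\tau+Y)(w^{-1}+b^{-2}).$$

At $w=W$, direct substitution gives $S_0=W$ and
$$\Big(\frac w{H_0}\Big)^dS_0^2=\tau=\frac w\delta\Big(\frac\delta{H_0}\Big)^{d+1}S_0^2.$$
As a function of $w$, the left side is proportional to $w^{d/2-1/(d-1)}$ and is nondecreasing. The right side is proportional to $w^{(1-d)/2-1/(d-1)}$ and is decreasing. So for $w\le W$ we have $Y\le t^{2-d}\tau\le\tau$. For $w>W$, summing (12) over the possible values of $t(\nu)$ gives
$$\mathbb E\,Y\le\sum_tt^2S_0^2\,\mathbb E\,N_t\le CL^d\tau\sum_tt^{1-d}\le CL^d\tau.$$
By (5), the function $\Phi_w=C(t(\nu)^2\tau+Y)$ has mean at most $C\tau L^d$. ∎

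## D. Proof of Theorem 2(c)

For small $w$, define
$$f_w\propto e^{-\varphi}\,\mathbf 1_{\{|x|\le2\}},\qquad\varphi(x)=(|x|^2-1)_+^2/w^2.$$
This density belongs to $\mathcal F_{\rm curv}$. Write $\nu=x/|x|$. On the shell $1+w\le|x|\le1+2w$ we have $f_w\asymp1$ and
$$\nabla^2\varphi\succeq8\,(w^{-1}\mathrm{Id}+w^{-2}\nu\nu^{\mathsf T}).\tag{13}$$
Take $w=W$ as in Step 6, and put $h=w^{1/(d+2)}$, $H=hw$ and $Q=\delta/H$. Then $h^2w=\tau$ and $Q^d=h^{1-d}$. Let $f=f_w$, and use the coordinates of the given grid.

**Choice of frequencies.** By Dirichlet's theorem, each $a\in[1,2]^{d-1}$ admits $q\in\{1,\dots,\lfloor Q\rfloor\}$ and $p\in\mathbb Z^{d-1}$ with $|qa-p|_\infty\le Q^{-1/(d-1)}$. For a given $q$, such $a$ have measure at most $C/Q$. So at least half of the cube has $q\ge cQ$, and there $|a-p/q|\le Ch$. We can therefore choose at least $ch^{1-d}$ vectors $k=(2\pi/\delta)(p,q)\in\Lambda^*$ whose coordinates are all of order $1/H$ and whose directions are $h$-separated.

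**The perturbation.** Fix nonzero, nonnegative functions $\chi_1\in C_c^\infty(1,2)$ and $\chi_2\in C_c^\infty(B(0,1/2))$, with $\chi_2=1$ near the origin. For the chosen $k$, put
$$\chi_k(x)=\chi_1\Big(\frac{|x|-1}w\Big)\chi_2\Big(\frac{\nu-k/|k|}h\Big).$$
These functions have disjoint supports in the shell. For a vertex $z_0$ and a small constant $\alpha$, define
$$V=\alpha h^2H^d\sum_k\chi_k(x)\Big\{\cos(|k||x|)-\cos\big(|k||x|-k\cdot(x-z_0)\big)\Big\},\qquad u=\partial_1\cdots\partial_dV.$$
The function $V$ vanishes at every vertex. The integral of $u$ over a cell is an alternating sum of vertex values of $V$, so it is zero. Thus $g=f+u$ has the same cell probabilities as $f$. Write $u=u'+u''$, according to the two cosines.

On the support of $\chi_k$, the ratio $u'/f$ is a bounded sum of terms $\alpha h^2a_1(|x|)a_2(x)$ with $|a_1^{(j)}|\le C_jH^{-j}$ and $|\nabla^ja_2|\le C_jh^{-j}$. So, for a unit vector $y$,
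$$|y^{\mathsf T}\nabla^2(u'/f)\,y|\le C\alpha h^2\{H^{-2}(y\cdot\nu)^2+H^{-1}+h^{-2}\}\le C\alpha\{w^{-2}(y\cdot\nu)^2+w^{-1}\}.$$

The phase of the second cosine has gradient $|k|\nu-k=O(h/H)=O(1/w)$. Its higher derivatives are $O(1/H)=O(w^{-2})$. Hence, for $j\le2$,
$$|\nabla^j(u''/f)|\le C\alpha h^2H^dw^{-d-j}=C\alpha w^{1-j}.$$

Put $\zeta=u/f$. Then $|\zeta|\le1/2$ and $\nabla^2\log(1+\zeta)\preceq\nabla^2\zeta/(1+\zeta)$. By (13), $g$ is log-concave when $\alpha$ is small.

**Curvature.** On the shell, $|\nabla\varphi|\asymp1/w$. The radial derivative of $\zeta$ is $O(\alpha h/w)$ and its tangential gradient is $O(\alpha)$. So a unit tangent vector $y$ of a level surface of $g$ has $|y\cdot\nu|\le C\alpha w$. The Hessian bounds then show that the normal curvature $-y^{\mathsf T}(\nabla^2\log g)y/|\nabla\log g|$ equals $(1+O(\alpha))/|x|$. Outside the shell $g=f$, and the covariance matrix of $g$ tends to $\mathrm{Id}/(d+2)$. Therefore $g\in\mathcal F_{\rm curv}$.

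**Size.** The leading term of $u'$ is
$$\alpha h^2(H|k|)^d\,\chi_k\,\nu_1\cdots\nu_d\,\cos^{(d)}(|k||x|).$$
All $\nu_i$ are of order one on the support of $\chi_k$, and the remaining terms of $u'$ are $O(\alpha h^3)$. Also $u''=O(\alpha w)=o(\alpha h^2)$. The cosine oscillates of order $1/h$ times across the shell, and each $\chi_k$ has integral of order $wh^{d-1}$. Summing over $k$ gives $\|u\|_1\ge c\alpha h^2w=c\alpha\tau$. ∎

## E. Proofs of Theorems 4 and 5

**Proof of Theorem 4.** Boxes have VC dimension at most $2d$. The relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1) state that, with probability at least $1-1/n$, every box $A$ satisfies
$$|P_n(A)-P_f(A)|\le C\sqrt{\max\{P_n(A),P_f(A)\}\log n/n}.$$
On this event $\Delta_\Lambda(f,P_n)\le C\sqrt{\log n/n}$, and hence $\Delta_\Lambda(\widehat f_n,f)\le C'\sqrt{\log n/n}$.

Choose an integer multiple $\delta'\asymp\rho$ of $\delta$ with $\delta'^\beta\ge C'\sqrt{\log n/n}$. Merging cells gives a grid $\Lambda'$ of width $\delta'$ with the same orientation, and its boxes are boxes of $\Lambda$. So $\|\widehat f_n-f\|_1\le\omega_{\Lambda'}(f,\delta'^\beta)$ on the event above, and Theorem 2 applies. The complementary event contributes at most $2/n$. ∎

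**Proof of Theorem 5.** The upper bounds follow from Theorem 4. The lower bound in (b) follows from Theorem 2(c), because $f$ and $g$ give the counts the same distribution. It remains to prove the two lower bounds in (a).

For the term $n^{-1/3}$, divide the unit square into squares of side $r\asymp n^{-1/6}$. On each, add to the standard normal density $\pm cr^2$ times a rescaled smooth bump with integral zero. For small $c$ the resulting densities lie in $\mathcal F$. Changing one sign gives squared Hellinger distance $O(c^2r^6)=O(c^2/n)$ and $L_1$ distance of order $r^4$. Assouad's lemma gives risk at least of order $r^2$, even for ungrouped data.

For the term $\delta^{4/3}$ we need a prior that does not depend on the grid. Let $w=\delta^{4/3}$, and take $f_w$ from Section D. Its shell contains of order $w^{-1/2}$ disjoint ellipses
$$E_l=(1+3w/2)\nu^l+E(\nu^l,w/10,\sqrt w/10),\qquad|\nu^l|=1.$$
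Let $\chi_l$ be a fixed smooth radial bump rescaled to $E_l$. Let the $\Theta_l$ be independent and uniform in the Frobenius unit ball of symmetric $2\times2$ matrices. Put
$$f_\Theta=f_w+\alpha w^2\sum_l\operatorname{tr}(\Theta_l\nabla^2\chi_l).$$
In the coordinates that make $E_l$ a unit disc, $f_\Theta/f_w-1$ has $C^2$ norm $O(\alpha)$, and $\nabla^2\varphi\succeq c\,\mathrm{Id}$ by (13). So $f_\Theta\in\mathcal F$ for small $\alpha$.

Let $e_1,e_2$ be the axes of the random grid. With probability $2/3$ we have $|\nu^l\cdot e_1|\,|\nu^l\cdot e_2|\ge1/4$, and then $\|w^2\partial_1\partial_2\chi_l\|_1\ge c|E_l|$. Given the axes, the expected number of vertices in $E_l$ is $|E_l|/\delta^2<1/2$. So, with probability at least $1/3$, the inequality above holds and $E_l$ contains no vertex.

On this event $\partial_1\partial_2\chi_l$ integrates to zero over every cell. The distribution of the counts then does not depend on the component of $\Theta_l$ along $e_1e_2^{\mathsf T}+e_2e_1^{\mathsf T}$. Given the grid, the counts and all other components of $\Theta$, this component is uniform on a chord of the unit ball, and the expected length of that chord is a positive constant. Every estimator therefore has Bayes risk at least $c|E_l|$ on $E_l$. Summing over $l$ gives $cw^{-1/2}w^{3/2}=c\delta^{4/3}$. ∎
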